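\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand*\dx{\mathop{}\!\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}^d_+}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\title{Physically Consistent Langevin Approximation\\ of Reaction Networks up to the Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The chemical Langevin equation approximates a stochastic reaction network of size $N$ with pathwise error $O(\log N/N)$, but it breaks down when a concentration reaches zero. For the reflected diffusion that Leite and Williams proposed as a remedy, an error bound has been available in dimension one only. In this paper, we show that it suffices to switch off the noise in a boundary layer that is one molecule wide. For any network, the resulting equation has a unique strong solution, which is non-negative and respects all linear conservation laws. Its pathwise error is $O(\log N/N)$ and its weak error is $O(N^{-2})$, uniformly up to the boundary, and both orders are sharp. The same boundary-layer estimate yields the bound $O(\log N/N)$ for the Leite--Williams approximation in every dimension. We also settle a question of Campos and Williams by proving that, from dimension two on, the Skorokhod map of that approximation is never Lipschitz continuous. Finally, we show that without inflow of every species, reflection can cause an error of order $N^{-1/3}$.
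\end{abstract}

\noindent\textbf{\textit{MSC Codes: }}60J28, 60J60, 60H10, 60F17, 92C45

\section{Introduction}
\label{sec:intro}
Reaction networks with a moderate number of molecules are commonly modeled by continuous-time Markov chains. For $d$ species, $K$ reactions and system size $N$, the vector $X$ of concentrations jumps by $v_k/N$ whenever reaction $k$ fires, which happens at a rate of about $N\lambda_k(X)$. Since resolving every jump is expensive, the chain is often replaced by the chemical Langevin equation \cite{Gillespie,Kurtz}
\begin{equation}
\label{cle}\tag{CLE}
\dx Z=F(Z)\dx t+\frac1{\sqrt N}\sum_{k=1}^K v_k\sqrt{\lambda_k(Z)}\dx W_k,\qquad F=\sum_{k=1}^K v_k\lambda_k .
\end{equation}
By a theorem of Kurtz \cite{Kurtz}, the two processes can be coupled within distance $O(\log N/N)$ on bounded time intervals, as long as $Z$ stays in the non-negative orthant.

In general, it does not stay there. When a species is absent, the reactions consuming it stop, but those producing it do not, and their noise pushes its concentration below zero. For many networks no other factorization of the diffusion matrix prevents this \cite{Schnoerr}. The breakdown can be immediate if some product is absent initially, which is a common situation.

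This raises the question of whether a \textit{physically consistent} diffusion, i.e., one that remains non-negative and keeps the linear conservation laws, can be as accurate as \eqref{cle} is in the interior. The best-founded candidate is the \textit{constrained Langevin approximation} of Leite and Williams \cite{LW,AHLW}, which is reflected in the direction of the drift. Campos and Williams \cite{CW} proved an error bound for it in dimension one. Their method extends to higher dimensions provided that the underlying Skorokhod map is Lipschitz continuous, and they state the existence of such a map as an open problem.

Our approach comes from model learning. Holler and Morina \cite{HM} make learned reaction terms quasipositive by correcting them, through a transition function, in a thin layer along the faces of the orthant. They tie the width of the layer to the approximation rate, so that the constraint holds exactly and the rate is not lost. We apply this idea to the noise in \eqref{cle}. Their correction is small in the supremum norm, whereas ours removes a variance $\lambda_k$ of order one. We show that it is nevertheless small \textit{along trajectories}: a scarce species is hardly consumed, so only few molecules of it can be produced while it remains scarce. The same observation controls the reflection term of Leite and Williams.\\

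\noindent\textbf{Contributions.} We obtain the following results.
\begin{enumerate}[label=\arabic*),leftmargin=0.6cm]
\item \textit{A physically consistent equation for every network} (Lemma~\ref{lem:wellposed}). We modify the noise of \eqref{cle} and keep its drift. No inflow, reversibility or ellipticity is required.
\item \textit{Preservation of the approximation rates} (Theorems~\ref{thm:strong}, \ref{thm:weak} and \ref{thm:uniform}). The pathwise error is $O(\log N/N)$ with exponential tails, and the weak error is $O(N^{-2})$, for initial states in the interior or on the boundary. For closed, stable networks the weak estimate is uniform in time and covers stationary distributions.
\item \textit{Error bound for the constrained Langevin approximation in all dimensions} (Theorem~\ref{thm:cla}). We prove the rate $\log N/N$ without using a Skorokhod map.
\item \textit{Non-existence of a Lipschitz Skorokhod map} (Theorem~\ref{thm:skorokhod}). For every network of the class in \cite{LW} with $d\geq2$, the map is not even uniformly continuous on bounded sets.
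\item \textit{Lower bounds} (Propositions~\ref{prop:sharp} and \ref{prop:bias}). The orders in 2) are attained. Reflection, in contrast, can bias the mean by order $1/N$, and by order $N^{-1/3}$ if some species has no inflow.
\end{enumerate}

\noindent\textbf{Organization.} After reviewing earlier work in Section~\ref{sec:related}, we introduce the modified equation and the boundary-layer estimate in Section~\ref{sec:equation}. Section~\ref{sec:errors} contains the error estimates and Section~\ref{sec:examples} the lower bounds. Longer proofs are given in Appendix~\ref{app:proofs}, and the results we quote are stated in Appendix~\ref{app:lit}.

\section{Related work}
\label{sec:related}
Earlier treatments of the boundary use reflection, retain some jumps, or change the coefficients. We discuss these in turn, followed by the sources of our weak error analysis.\\

\noindent\textbf{Reflection.} Well-posedness of the constrained Langevin approximation is proved in \cite{LW} for mass-dissipating networks with inflow and outflow of every species. The process is obtained there as a weak limit of jump-diffusions, without an estimate of its distance to $X$. Numerical comparisons are given in \cite{AHLW}. The one-dimensional result of \cite{CW} is the closest predecessor of Theorem~\ref{thm:cla}.\\

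\noindent\textbf{Jump-diffusions.} Bibbona and Sirovich \cite{BS} obtain the rate $\log N/N$ for a process that leaves the boundary by Poisson jumps. Duncan, Erban and Zygalakis \cite{DEZ} blend jumps and diffusion through cut-off functions with the same product structure as ours, and bound the weak error. Neither process has continuous paths, and the second one can become negative.\\

\noindent\textbf{Modified coefficients.} Damping the noise near the boundary is not new as a computational device. Noise terms are deleted globally in \cite{WW}, and drift and noise are changed locally in \cite{DR}. Both methods are examined numerically in \cite{Schnoerr}, where they are found to distort the moments and complex-valued concentrations are proposed instead. In fluctuating hydrodynamics, Kim et al.\ \cite{Kim} damp the diffusive noise in cells containing less than one molecule. For the Dean--Kawasaki equation, weak error bounds for a positivity-preserving regularization of the square root are proved in \cite{DKP}, see also \cite{DDP}. We are not aware of a previous non-negative diffusion for general networks that is proved to attain either of the two rates above.\\

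\noindent\textbf{Weak error analysis.} The accuracy of the moments of \eqref{cle} is studied by a system-size expansion in \cite{GTS}. Derivative bounds for the backward equation of the chain, with rates extended to $\R^d$, appear in \cite{KT,DEZ}. We work with differences on the lattice orthant and interpolate afterwards, an idea taken from Braverman \cite{Braverman}. For long times we use the expansion behind the refined mean field approximation \cite{GBT}.

\section{Physically consistent Langevin equations}
\label{sec:equation}
Let $N\geq2$, $h=1/N$, $\Rp=[0,\infty[^d$ and $E_N=h\mathbb{N}_0^d$. Fix $v_1,\dots,v_K\in\mathbb{Z}^d\setminus\{0\}$, denote their span by $V$ and set $\bar v=\max_{k,i}|v_{ki}|$. The chain $X$ jumps from $x\in E_N$ to $x+hv_k$ at rate $N\rho_k(x)\geq0$, where
\begin{equation}
\label{eq:lattice}
\rho_k(x)=0\quad\text{if }x+hv_k\notin E_N .
\end{equation}
The diffusions are built from functions $\lambda_k:\Rp\to[0,\infty[$, which may depend on $N$, and from $F=\sum_kv_k\lambda_k$. We use the following conditions, with a constant $\Lambda>0$.\\

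\noindent\textbf{Quasipositivity.} A reaction stops when a species it consumes is absent:
\begin{equation}
\label{Q}\tag{$\mathcal{Q}$}
\lambda_k(z)=0\quad\text{if }z_i=0\text{ and }v_{ki}<0\text{ for some }i.
\end{equation}

\noindent\textbf{Lipschitz continuity.} For all $z,z'\in\Rp$,
\begin{equation}
\label{L}\tag{$\mathcal{L}$}
\lambda_k(z)\leq\Lambda\quad\text{and}\quad|\lambda_k(z)-\lambda_k(z')|\leq\Lambda|z-z'|.
\end{equation}

\noindent\textbf{Near density dependence.} The two sets of rates satisfy
\begin{equation}
\label{D}\tag{$\mathcal{D}$}
|\rho_k-\lambda_k|\leq\Lambda h\quad\text{on }E_N.
\end{equation}

\noindent\textbf{Regularity.} For the weak error only, we require functions $p_k\in\mathcal{C}^3(\Rp)$ with
\begin{equation}
\label{R}\tag{$\mathcal{R}$}
\|p_k\|_{\mathcal{C}^3}\leq\Lambda,\qquad p_k=\rho_k\ \text{ on }E_N,\qquad|p_k-\lambda_k|\leq\Lambda h^2\ \text{ on }\Rp.
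\end{equation}
Here $\|\cdot\|_{\mathcal{C}^m}$ is the largest supremum norm of a partial derivative of order at most $m$. Unless stated otherwise, $C,c>0$ denote constants that depend only on $(v_k)_k$, $\Lambda$ and the time horizon $T$. In particular, they involve no lower bound on any rate or concentration.

\begin{example}[Mass action]
\label{ex:ma}
Let reaction $k$ have rate constant $\kappa_k>0$ and reactant vector $a_k\in\mathbb{N}_0^d$, with $a_k+v_k\in\mathbb{N}_0^d$. Set
\[
p_k(z)=\kappa_k\prod_{i=1}^d\prod_{j=0}^{a_{ki}-1}(z_i-jh),\qquad\rho_k=p_k|_{E_N},\qquad\lambda_k=\max(p_k,0).
\]
Then \eqref{eq:lattice} and \eqref{Q} hold. If $p_k(z)<0$, there is an $i$ with $a_{ki}\geq2$ and $z_i<(a_{ki}-1)h$, so at least two factors are $O(h)$. Hence $\lambda_k-p_k=O(h^2)$ on bounded sets. By \emph{truncation} we mean multiplying all rates by a smooth, compactly supported function with values in $[0,1]$. After truncation, all four conditions hold with $\Lambda$ independent of $N$. The first three also hold with $\lambda_k^0(z)=\kappa_kz^{a_k}$ in place of $\lambda_k$. We call $\dot z=F^0(z)$, with $F^0=\sum_kv_k\lambda^0_k$, the \emph{rate equation}.
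\end{example}

Similarly to \cite{HM}, fix a transition function $\chi\in\mathcal{C}^\infty(\R,[0,1])$ with $\chi=1$ on $]-\infty,1/2]$ and $\chi=0$ on $[1,\infty[$.

\begin{definition}[Modified Langevin equation]
With
\begin{equation}
\label{eq:sigma}
\bar\sigma_k(z)=\sqrt{\lambda_k(z)}\,\big(1-\chi(N\lambda_k(z))\big)\prod_{i:\,v_{ki}\neq0}\big(1-\chi(Nz_i)\big),
\end{equation}
the modified Langevin equation is
\begin{equation}
\label{mle}\tag{$\overline{\mathrm{CLE}}$}
\dx\bar Z=F(\bar Z)\dx t+\sqrt h\sum_{k=1}^Kv_k\bar\sigma_k(\bar Z)\dx W_k .
\end{equation}
\end{definition}
The product in \eqref{eq:sigma} damps the noise of a reaction when less than one molecule is left of a species that it changes. The preceding factor removes the singularity of the square root.

\begin{lemma}
\label{lem:wellposed}
Let the $\lambda_k$ be locally Lipschitz continuous and satisfy \eqref{Q}. For every $z\in\Rp$, equation \eqref{mle} has a unique maximal strong solution with $\bar Z(0)=z$, and it stays in $(z+V)\cap\Rp$. The solution is global if $w\cdot F(z')\leq C(1+w\cdot z')$ for all $z'\in\Rp$, with some $w\in\,]0,\infty[^d$ and $C>0$. This is the case under \eqref{L}.
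\end{lemma}
\begin{proof}
The map $s\mapsto\sqrt s\,(1-\chi(Ns))$ is Lipschitz continuous on $[0,\infty[$, so the coefficients are locally Lipschitz continuous. Extend them to $\R^d$ by composition with the componentwise positive part. The extended equation has a unique maximal strong solution, with increments in $V$. On $\{z_i\leq0\}$ we have $v_{ki}\bar\sigma_k=0$ for all $k$, and $F_i\geq0$ by \eqref{Q}. By It\^o's formula, $\max(-\bar Z_i,0)^3$ is therefore non-increasing, and hence zero. Under the last hypothesis, $e^{-Ct}(1+w\cdot\bar Z(t))$, stopped when $|\bar Z|$ reaches $n$, is a non-negative supermartingale. Its maximal inequality excludes explosion as $n\to\infty$.
\end{proof}

Let $G_i=\sum_{k:\,v_{ki}\neq0}\lambda_k$ be the total rate of the reactions that change species $i$. By \eqref{eq:sigma}, the removed variance $\Delta=\sum_k(\lambda_k-\bar\sigma_k^2)$ satisfies
\begin{equation}
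\label{eq:defect}
0\leq\Delta(z)\leq Kh+\sum_{i=1}^d1_{\{z_i\leq h\}}G_i(z).
\end{equation}
We estimate the last sum for a class of processes that also contains the reflected diffusions of Subsection~\ref{subsec:cla}. All filtrations satisfy the usual conditions.

\begin{assumption}[Langevin-type process]
\label{ass:process}
Let $W$ be a $K$-dimensional Brownian motion and $\tau\leq T$ a stopping time. Let $Z$ and $\ell$ be continuous and adapted, with $Z$ taking values in $\Rp$, $\ell$ non-decreasing and $\ell(0)=0$. Let $\sigma_1,\dots,\sigma_K$ be progressively measurable. Suppose that on $[0,\tau]$ we have $\sigma_k^2\leq\lambda_k(Z)$ and
\[
Z(t)=Z(0)+\int_0^tF(Z)(\dx s+\dx\ell)+\sqrt h\sum_{k=1}^Kv_k\int_0^t\sigma_k\dx W_k .
\]
\end{assumption}

The following boundary-layer estimate underlies all of our error bounds.

\begin{lemma}
\label{lem:layer}
Let \eqref{Q}, \eqref{L} and Assumption~\ref{ass:process} hold, and set $\theta=1/(2\bar v^2)$. For each $i$ there is a random variable $\xi_i\geq0$ with $\PP(\xi_i>y)\leq e^{-y}$ for all $y\geq0$, such that
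\[
\int_0^\tau e^{-\theta NZ_i}G_i(Z)(\dx s+\dx\ell)\leq Ch\,\big(1+\ell(\tau)+\xi_i\big).
\]
\end{lemma}
\begin{proof}
If $v_{ki}<0$, then $\lambda_k(z)\leq\Lambda z_i$ by \eqref{Q} and \eqref{L}. Since the $v_{ki}$ are integers, this gives
\begin{equation}
\label{eq:drift}
F_i(z)\geq G_i(z)-(1+\bar v)\sum_{k:\,v_{ki}<0}\lambda_k(z)\geq G_i(z)-C_0z_i,\qquad C_0=(1+\bar v)K\Lambda.
\end{equation}
It\^o's formula for $H=e^{-\theta NZ_i}\in\,]0,1]$ reads
\[
\dx H=-\theta NHF_i(Z)(\dx s+\dx\ell)+\frac{\theta^2N}2H\sum_kv_{ki}^2\sigma_k^2\dx s+\dx M,\qquad
M=-\theta\sqrt N\sum_kv_{ki}\int_0^\cdot H\sigma_k\dx W_k .
\]
As $\sum_kv_{ki}^2\sigma_k^2\leq\bar v^2G_i(Z)$, the second term and $\frac12\dx\langle M\rangle$ are each at most $\frac14\theta NHG_i(Z)\dx s$. Let $\xi_i=\sup_{[0,\tau]}(M-\frac12\langle M\rangle)$. Its tail bound is the maximal inequality for the supermartingale $\exp(M-\frac12\langle M\rangle)$. Using \eqref{eq:drift} and $\theta NZ_iH\leq1$, we obtain
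\[
-1\leq H(\tau)-H(0)\leq-\frac{\theta N}2\int_0^\tau HG_i(Z)(\dx s+\dx\ell)+C_0\big(T+\ell(\tau)\big)+\xi_i .\qedhere
\]
\end{proof}

The solution of \eqref{mle} satisfies Assumption~\ref{ass:process} with $\ell=0$ and $\tau=T$. Since $1_{\{z_i\leq h\}}\leq e^\theta e^{-\theta Nz_i}$, Lemma~\ref{lem:layer} and \eqref{eq:defect} show that, for every initial state in $\Rp$,
\begin{equation}
\label{eq:small}
\int_0^T\Delta(\bar Z)\dx s\leq Ch\Big(1+\sum_{i=1}^d\xi_i\Big)\qquad\text{and}\qquad\E\int_0^T\Delta(\bar Z)\dx s\leq Ch.
\end{equation}

\section{Error estimates up to the boundary}
\label{sec:errors}
We first show that \eqref{mle} has the pathwise and the weak accuracy that \eqref{cle} has in the interior. We then turn to the constrained Langevin approximation.

\subsection{Pathwise error}
The next result is Kurtz's coupling argument \cite{Kurtz}, with the reflection and the missing variance kept as explicit error terms.

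\begin{proposition}
\label{prop:coupling}
Let \eqref{L}, \eqref{D} and Assumption~\ref{ass:process} hold with $Z(0)=x\in E_N$. On an extension of the probability space there is a copy of the chain $X$ with $X(0)=x$ such that, for each $y\geq0$, with probability at least $1-e^{-y}$,
\[
\sup_{t\leq\tau}|X(t)-Z(t)|\leq C\big(h(\log N+y)+\ell(\tau)+D\big),\qquad D=\sum_{k=1}^K\int_0^\tau\big(\lambda_k(Z)-\sigma_k^2\big)\dx s .
\]
\end{proposition}
\begin{proof}
Set $A_k(t)=\int_0^{t\wedge\tau}\sigma_k^2\dx s$. By Theorem~\ref{lit:mart}\,i) there are independent Brownian motions $B_k$ with $\sqrt h\int_0^{t\wedge\tau}\sigma_k\dx W_k=hB_k(NA_k(t))$. Using independent auxiliary randomness, sample $Y_k$ from the conditional law, given $B_k$, of the Poisson process in Theorem~\ref{lit:kmt}. Then $Y_1,\dots,Y_K$ are independent unit-rate Poisson processes, and by Theorem~\ref{lit:time} the solution of
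\[
X(t)=x+h\sum_kv_kY_k(NS_k(t)),\qquad S_k(t)=\int_0^t\rho_k(X)\dx s,
\]
is a copy of the chain. On $[0,T]$, both $NS_k$ and $NA_k$ are at most $J=2\Lambda TN+2$. Define
\[
\alpha_k=\sup_{u\leq J}|Y_k(u)-u-B_k(u)|,\qquad\beta_k=\sup_{u\leq u'\leq J}\big(|B_k(u')-B_k(u)|-(u'-u)\big).
\]
The variables $\eta_{kj}=\sup_{u\geq0}(|B_k(j+u)-B_k(j)|-u)$, $j\in\mathbb{N}_0$, satisfy $\PP(\eta_{kj}>y)\leq2e^{-2y}$. Comparing $B_k(u)$ and $B_k(u')$ with $B_k(\lfloor u\rfloor)$ gives $\beta_k\leq2+2\max_{j\leq J}\eta_{kj}$. Together with Theorem~\ref{lit:kmt}, a union bound yields
\begin{equation}
\label{eq:tails}
\PP\Big(\sum_k(\alpha_k+\beta_k)>C(\log N+y)\Big)\leq e^{-y}.
\end{equation}
With $I_k(t)=\int_0^t\lambda_k(Z)\dx s$, we have on $[0,\tau]$
\begin{multline*}
X-Z=\sum_kv_k\Big[(S_k-I_k)+h\big(Y_k(NS_k)-NS_k-B_k(NS_k)\big)\\
+h\big(B_k(NS_k)-B_k(NA_k)\big)\Big]-\int_0^\cdot F(Z)\dx\ell .
\end{multline*}
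By \eqref{L} and \eqref{D}, $|S_k-I_k|(t)\leq\Lambda Th+\Lambda\int_0^t|X-Z|\dx s$. The second term in the bracket is bounded by $h\alpha_k$, and the third by $h\beta_k+|S_k-A_k|\leq h\beta_k+|S_k-I_k|+D$. Hence, for $t\leq\tau$,
\[
|X(t)-Z(t)|\leq C\Big(h+h\sum_k(\alpha_k+\beta_k)+\ell(\tau)+D\Big)+C\int_0^t|X-Z|\dx s .
\]
Gr\"onwall's inequality and \eqref{eq:tails} finish the proof.
\end{proof}

\begin{theorem}
\label{thm:strong}
Let \eqref{Q}, \eqref{L} and \eqref{D} hold. For every $x\in E_N$, the chain $X$ and the solution $\bar Z$ of \eqref{mle}, both started at $x$, can be coupled such that
\[
\PP\Big(\sup_{t\leq T}|X(t)-\bar Z(t)|>C\,\frac{\log N+y}N\Big)\leq e^{-y}\qquad\text{for all }y\geq0.
\]
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:coupling} with $\ell=0$ and $\tau=T$, and bound $D$ by \eqref{eq:small}. Use the tail bounds of the proposition and of $\xi_1,\dots,\xi_d$ at level $y+\log(d+1)$. The additive constants are absorbed since $\log N\geq\log2$.
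\end{proof}

\subsection{Weak error}
\label{subsec:weak}
Write $\partial_{v}=v\cdot\nabla$. We compare the generators of $X$ and $\bar Z$,
\[
\mathcal{G}g(x)=N\sum_k\rho_k(x)\big(g(x+hv_k)-g(x)\big),\qquad
\bar{\mathcal{A}}=\sum_k\Big(\lambda_k\partial_{v_k}+\frac h2\bar\sigma_k^2\partial_{v_k}^2\Big),
\]
through the operator $\mathcal{A}=\sum_kp_k(\partial_{v_k}+\frac h2\partial_{v_k}^2)$. Terms with $\rho_k(x)=0$ are omitted from $\mathcal{G}$. The coefficients of $\bar{\mathcal{A}}$ vary on the scale $h$, so we take the required regularity from the chain. For $g:E_N\to\R$ let
\[
\delta_ig(x)=N\big(g(x+he_i)-g(x)\big),\qquad\|g\|_*=\max_{|\alpha|\leq3}\|\delta^\alpha g\|_\infty .
\]

\begin{proposition}
\label{prop:regularity}
Under \eqref{R}, we have $\|e^{t\mathcal{G}}g\|_*\leq C\|g\|_*$ for all bounded $g$ and $t\leq T$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:regularity}.
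\end{proof}

\begin{proposition}
\label{prop:extension}
Let \eqref{R} hold. There is an extension operator $\mathcal{I}g=\sum_{x\in E_N}g(x)\omega_x$, with smooth functions $\omega_x$ on $\Rp$ whose supports are locally finite, such that $\mathcal{I}g=g$ on $E_N$ and
\[
\|\mathcal{I}g\|_{\mathcal{C}^2}\leq C\|g\|_*,\qquad
\|\mathcal{I}\mathcal{G}g-\mathcal{A}\mathcal{I}g\|_\infty\leq Ch^2\|g\|_*,\qquad
\|\mathcal{I}\varphi-\varphi\|_\infty\leq Ch^2\|\varphi\|_{\mathcal{C}^2}
\]
for all bounded $g:E_N\to\R$ and all $\varphi\in\mathcal{C}^2(\Rp)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:extension}.
\end{proof}

\begin{theorem}
\label{thm:weak}
Let \eqref{Q}, \eqref{L} and \eqref{R} hold. For all $x\in E_N$, $t\leq T$ and $\varphi\in\mathcal{C}_b^3(\Rp)$,
\[
\big|\E_x\varphi(X(t))-\E_x\varphi(\bar Z(t))\big|\leq CN^{-2}\|\varphi\|_{\mathcal{C}^3}.
\]
\end{theorem}
\begin{proof}
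Let $\|\varphi\|_{\mathcal{C}^3}=1$ and $u(t,x)=\E_x\varphi(X(t))$, i.e., $u(t)=e^{t\mathcal{G}}\varphi$. Difference quotients are averages of derivatives, so $\|\varphi\|_*\leq1$, and $\|u(t)\|_*\leq C$ by Proposition~\ref{prop:regularity}. The function $U(t)=\mathcal{I}u(t)$ is of class $\mathcal{C}^{1,2}$, with $\partial_tU=\mathcal{I}\mathcal{G}u$. Proposition~\ref{prop:extension} and \eqref{R} give
\[
|\bar{\mathcal{A}}U-\partial_tU|\leq|(\bar{\mathcal{A}}-\mathcal{A})U|+|\mathcal{A}\mathcal{I}u-\mathcal{I}\mathcal{G}u|\leq C(h^2+h\Delta).
\]
It\^o's formula for $s\mapsto U(t-s,\bar Z(s))$ and \eqref{eq:small} now imply
\[
\big|\E_xU(0,\bar Z(t))-U(t,x)\big|\leq Ch^2+Ch\,\E_x\int_0^T\Delta(\bar Z)\dx s\leq Ch^2.
\]
Finally, $U(t,x)=u(t,x)$ and $\|U(0)-\varphi\|_\infty\leq Ch^2$.
\end{proof}

For mass-action kinetics the boundedness in \eqref{L} can be dropped. If a process explodes, we assign to it the value $\varphi=0$ and infinite distance from the other process.

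\begin{corollary}[Mass-action networks]
\label{cor:ma}
Consider any network as in Example~\ref{ex:ma}. Let $x\in E_N$ be such that the solution $z$ of the rate equation with $z(0)=x$ satisfies $|z|\leq R$ on $[0,T]$. Then Theorem~\ref{thm:strong} holds with $e^{-y}+Ce^{-cN}$ in place of $e^{-y}$, and Theorem~\ref{thm:weak} holds as stated. The constants depend only on $T$, $R$, the reactions and an upper bound for the $\kappa_k$.
\end{corollary}
\begin{proof}
Truncate the rates outside $\{|z|\leq R+2\}$, and couple the resulting processes $X'$ and $\bar Z'$ by Theorem~\ref{thm:strong}. Since $F-F^0=O(h)$ on bounded sets, Gr\"onwall's inequality gives $\sup_{[0,T]}|\bar Z'-z|\leq C(h+\sup_{[0,T]}|M|)$, where the martingale part $M$ of $\bar Z'$ satisfies $\langle M_i\rangle(T)\leq Ch$. By the exponential martingale inequality, $\sup_{[0,T]}|\bar Z'-z|\leq1/2$ outside an event of probability $Ce^{-cN}$. The same holds for $\sup_{[0,T]}|X'-\bar Z'|$, by Theorem~\ref{thm:strong} with $y=cN$. Outside these two events, both processes stay in $\{|z|\leq R+1\}$ and hence agree with the untruncated processes driven by the same $Y_k$ and $W_k$. Both claims follow, as $e^{-cN}\leq CN^{-2}$.
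\end{proof}

For stable networks the weak error does not grow in time. The equilibrium in the following assumption may lie on the boundary.

\begin{assumption}[Stability]
\label{ass:stable}
The network is as in Example~\ref{ex:ma}, and $z^*\in\Rp$ is a zero of $F^0$ for which $\mathcal{S}=(z^*+V)\cap\Rp$ is compact. All solutions of the rate equation in $\mathcal{S}$ converge to $z^*$, and all eigenvalues of $DF^0(z^*)|_V$ have negative real part.
\end{assumption}

\begin{theorem}
\label{thm:uniform}
Under Assumption~\ref{ass:stable} there is a constant $C$, depending only on the network and on $\mathcal{S}$, such that for all $x\in E_N\cap\mathcal{S}$ and $\varphi\in\mathcal{C}_b^4(\R^d)$,
\[
\sup_{t\geq0}\big|\E_x\varphi(X(t))-\E_x\varphi(\bar Z(t))\big|\leq CN^{-2}\|\varphi\|_{\mathcal{C}^4}.
\]
The same bound holds for $|\int\varphi\dx\pi-\int\varphi\dx\bar\pi|$, where $\pi$ and $\bar\pi$ are any stationary distributions of $X$ and $\bar Z$ supported in $\mathcal{S}$.
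\end{theorem}
\begin{proof}
See Appendix~\ref{app:uniform}.
\end{proof}

\subsection{The constrained Langevin approximation}
\label{subsec:cla}
In this subsection the $\lambda_k$ do not depend on $N$, are locally Lipschitz continuous and satisfy \eqref{Q}, and $\rho_k-\lambda_k=O(h)$ uniformly on bounded sets. For mass action we thus take $\lambda_k=\lambda_k^0$. Let $\Gamma=\sum_k\lambda_kv_kv_k^\top$ and $\gamma=F/|F|$, with $\gamma=0$ where $F=0$. A solution of the constrained Langevin equation \cite{LW} is a continuous adapted pair $(Z,L)$, with $Z$ taking values in $\Rp$, such that
\begin{equation}
\label{cla}\tag{CLA}
Z(t)=x+\int_0^tF(Z)\dx s+\sqrt h\int_0^t\Gamma(Z)^{1/2}\dx W+\int_0^t\gamma(Z)\dx L .
\end{equation}
Here $W$ is a $d$-dimensional Brownian motion, and $L$ is non-decreasing, starts at zero and increases only when $Z\in\partial\Rp$.

We call a mass-action network \textit{open} if it contains the inflow $\emptyset\to S_i$ and the outflow $S_i\to\emptyset$ of each species $S_i$, and there is $w\in\,]0,\infty[^d$ with $w\cdot v_k\leq0$ for all reactions except these inflows. This is the setting of \cite{LW}. For an open network there are $\mu,c,C>0$ with
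\begin{equation}
\label{eq:open}
F_i(z)\geq\mu\quad\text{if }z_i=0,\qquad\text{and}\qquad w\cdot F(z)\leq C-c|z|\quad\text{on }\Rp .
\end{equation}
The error bound needs only the first property, and only locally. It therefore also covers closed networks whose drift points strictly inward on the boundary of the stoichiometric class.

\begin{theorem}
\label{thm:cla}
Let $d\geq1$, let $\mathcal{K}\subset\Rp$ be compact, and let $\mu\in\,]0,1]$ be such that $F_i(z)\geq\mu$ whenever $z\in\mathcal{K}$ and $z_i=0$. Every solution of \eqref{cla} with $x\in E_N\cap\mathcal{K}$ can be coupled with the chain started at $x$ such that
\[
\PP\Big(\sup_{t\leq\tau^*}|X(t)-Z(t)|>\frac CN\Big(\log N+\frac{1+y}\mu\Big)\Big)\leq e^{-y}\qquad\text{for all }y\geq0,
\]
where $\tau^*=T\wedge\inf\{t:X(t)\notin\mathcal{K}\text{ or }Z(t)\notin\mathcal{K}\}$. The constant $C$ is independent of $N$, $x$, $y$ and $\mu$.
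\end{theorem}
\begin{proof}
Truncate the rates outside $\mathcal{K}$, so that \eqref{L} and \eqref{D} hold. This changes neither equation up to and including time $\tau^*$. Let $\tau=T\wedge\inf\{t:Z(t)\notin\mathcal{K}\}$ and $\ell(t)=\int_0^{t\wedge\tau}|F(Z)|^{-1}\dx L$, which is finite because $|F|\geq\mu$ on $\mathcal{K}\cap\partial\Rp$. By Theorem~\ref{lit:mart}\,ii), Assumption~\ref{ass:process} holds with $\sigma_k=\sqrt{\lambda_k(Z)}$. In particular, $D=0$ in Proposition~\ref{prop:coupling}.

Whenever $\ell$ increases, there is an $i$ with $Z_i=0$, and then $e^{-\theta NZ_i}G_i(Z)\geq F_i(Z)/\bar v\geq\mu/\bar v$. Summing the estimate of Lemma~\ref{lem:layer} over $i$, we find a constant $C_1$ with
\[
\mu\,\ell(\tau)\leq C_1h\Big(1+\ell(\tau)+\sum_i\xi_i\Big).
\]
If $\mu\geq2C_1h$, it follows that
\begin{equation}
\label{eq:loctime}
\ell(\tau)\leq\frac{2C_1h}\mu\Big(1+\sum_i\xi_i\Big),
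\end{equation}
and Proposition~\ref{prop:coupling} gives the claim by the union bound used for Theorem~\ref{thm:strong}. If $\mu<2C_1h$, then $h/\mu>1/(2C_1)$. In this case the claim holds for large $C$, since $|X-Z|\leq\operatorname{diam}\mathcal{K}+\max_k|v_k|$ on $[0,\tau^*]$.
\end{proof}

\begin{remark}
For an open network and $x$ in a bounded set, the solutions of the rate equation stay in a fixed ball $\{|z|\leq R\}$ by \eqref{eq:open}. Take $\mathcal{K}=\{z\in\Rp:|z|\leq R+2\}$. The argument for Corollary~\ref{cor:ma}, with the additional term $\ell(\tau)$ bounded by \eqref{eq:loctime}, gives $\PP(\tau^*<T)\leq Ce^{-cN}$. The stopping can thus be removed at an exponentially small cost.
\end{remark}

We now show that this theorem cannot be reached through a Lipschitz Skorokhod map. Given a continuous input $\psi:[0,T]\to\R^d$ with $\psi(0)\in\Rp$, the \textit{Skorokhod problem} asks for continuous $z:[0,T]\to\Rp$ and $L$ with
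\[
z(t)=\psi(t)+\int_0^t\gamma(z)\dx L,
\]
where $L$ is non-decreasing, starts at zero and increases only when $z\in\partial\Rp$. A Skorokhod map assigns a solution $z$ to each input $\psi$.

\begin{theorem}
\label{thm:skorokhod}
Consider any open network with $d\geq2$, and any $T>0$. There are uniformly bounded smooth inputs $\psi_n,\tilde\psi_n$ for which the Skorokhod problem has unique solutions $z_n,\tilde z_n$, and
\[
\lim_{n\to\infty}\|\psi_n-\tilde\psi_n\|_\infty=0,\qquad\inf_n\|z_n-\tilde z_n\|_\infty>0.
\]
In particular, no Skorokhod map is Lipschitz continuous, not even on bounded sets.
\end{theorem}
\begin{proof}
Let $\Sigma=\{z:z_1=0,\ z_2,\dots,z_d>0\}$. By \eqref{eq:open}, the field $r=F/F_1$ is smooth on $\overline\Sigma$, with $r_1=1$. It is not constant on $\Sigma$, because $w\cdot r(0)>0$ and $w\cdot r(z)<0$ for large $z\in\Sigma$. Choose $a,b\in\Sigma$ with $r(a)\neq r(b)$, and let $f$, with $f_1=0$, solve
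\[
\dot f=r(b+f)-r(a),\qquad f(0)=0.
\]
The Skorokhod problem is invariant under rescaling of time. We may therefore take $T$ so small that $f(T)\neq0$ and the segment $[a,b]+f(t)$ lies in $\Sigma$ for all $t\leq T$.

We let a path oscillate between $a$ and $b$, and push it against the boundary either at $a$ or at $b$. Let $\eta:\R\to[0,1]$ and $m:\R\to[0,\infty[$ be smooth and $1$-periodic, with $\eta=0$ on $[0,\frac14]$, $\eta=1$ on $[\frac12,\frac34]$, $m=0$ on $[\frac14,1]$ and $\int_0^1m=1$. Define
\begin{align*}
z_n(t)&=a+\eta(nt)(b-a),&l_n(t)&=\int_0^tm(ns)\dx s,&\psi_n&=z_n-\int_0^\cdot r(z_n)\dx l_n,\\
\tilde z_n(t)&=z_n(t)+f(t),&\tilde l_n(t)&=\int_0^tm(ns-\tfrac12)\dx s,&\tilde\psi_n&=\tilde z_n-\int_0^\cdot r(\tilde z_n)\dx\tilde l_n .
\end{align*}
The inputs are smooth and uniformly bounded. The paths $z_n$ and $\tilde z_n$ lie in a compact subset of $\Sigma$ and solve the two Skorokhod problems, with $\dx L=|r(z_n)|\dx l_n$ and $\dx L=|r(\tilde z_n)|\dx\tilde l_n$, respectively. Their difference is $f$ for every $n$. Since $z_n=a$ on the support of $\dx l_n$ and $z_n=b$ on the support of $\dx\tilde l_n$,
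\[
\tilde\psi_n(t)-\psi_n(t)=\int_0^tr(b+f(s))\dx\big(s-\tilde l_n(s)\big)-r(a)\big(t-l_n(t)\big).
\]
Both $|t-l_n(t)|$ and $|t-\tilde l_n(t)|$ are at most $1/n$, so integration by parts gives $\|\tilde\psi_n-\psi_n\|_\infty=O(1/n)$.

For uniqueness, let $(z,L)$ be any solution with input $\psi_n$, considered up to the first time at which one of $z_2,\dots,z_d$ vanishes. Until then $L$ increases only when $z_1=0$. Hence $z_1=l-l_n$, where $l=\int_0^\cdot\gamma_1(z)\dx L$ is non-decreasing and increases only when $z_1=0$. So $z_1$ is non-increasing while positive, which forces $z_1=0$ and $l=l_n$. Consequently $z=\psi_n+\int_0^\cdot r(z)\dx l_n$, and $z=z_n$ by Gr\"onwall's inequality. As $z_n$ stays in a compact subset of $\Sigma$, the time above is never reached. The same argument applies to $\tilde\psi_n$.
\end{proof}

\section{Examples}
\label{sec:examples}
We use two networks that can be analyzed exactly to test the sharpness of our estimates and to compare the two treatments of the boundary. All rate constants equal one, $N$ is an integer and $T=1$. We denote by $\Psi$ the standard normal distribution function.

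\subsection{Sharpness of the rates}
\begin{proposition}
\label{prop:sharp}
Consider $\emptyset\to S_1$ with $x=1$, and let $N\to\infty$. For any couplings,
\[
\PP\Big(\sup_{t\leq1}|X(t)-\bar Z(t)|\geq\frac{\log N}{8N}\Big)\to1 .
\]
For $\varphi(z)=\sin(z-2)$, we have $N^2|\E\varphi(X(1))-\E\varphi(\bar Z(1))|\to1/6$.
\end{proposition}
\begin{proof}
Outside an event of probability $Ce^{-cN}$, the process $Z^0(t)=1+t+\sqrt hW(t)$ stays above $1/2$ on $[0,1]$ and equals $\bar Z$. Let $b=\frac14\log N$. The increments of $NZ^0$ over $\lfloor N/b\rfloor$ consecutive intervals of length $bh$ are independent and normal, with mean and variance $b$. Each is at most $-b$ with probability $\Psi(-2\sqrt b)=N^{-1/2+o(1)}$, so one of them is with probability tending to one. As $X$ is non-decreasing, $|X-Z^0|\geq bh/2$ at an endpoint of that interval.

For the second claim, $\E\varphi(Z^0(1))=0$ by symmetry, whereas
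\[
\E\varphi(X(1))=\operatorname{Im}\exp\big(N(e^{\mathrm{i}h}-1-\mathrm{i}h)\big)=-h^2/6+O(h^3).\qedhere
\]
\end{proof}
The proof applies to every process that follows \eqref{cle} on $[1/2,\infty[$. Thus no other treatment of the boundary can improve either order.

\subsection{Comparison with reflection}
\begin{proposition}
\label{prop:bias}
Let $x=0$. There is $c>0$ such that, for large $N$, every solution of \eqref{cla} satisfies
\begin{enumerate}[label=\roman*)]
\item $\E Z_1(1)-\E X_1(1)\geq cN^{-1}$ for the network $\emptyset\to S_1$,
\item $\E Z_1(1)-\E X_1(1)\geq cN^{-1/3}$ for the network $\emptyset\to S_1$, $2S_1\to2S_1+S_2$.
\end{enumerate}
In both cases $\E\bar Z_1(1)=\E X_1(1)$.
\end{proposition}
\begin{proof}
In both networks $F_1=1$, so $\E X_1(1)=\E\bar Z_1(1)=1$. With $\dx\ell=|F(Z)|^{-1}\dx L$ we have $Z_1(t)=t+\sqrt hW_1(t)+\ell(t)$, and the bias equals $\E\ell(1)\in[0,\infty]$. In i), $Z_1(h)\geq0$ implies $\ell(h)\geq h$ on the event $\{W_1(h)\leq-2\sqrt h\}$, which has probability $\Psi(-2)$.

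In ii), let $A(t)=\int_0^tZ_1^2\dx s$. By Theorem~\ref{lit:mart}\,i) there is a Brownian motion $B$ with
\[
Z_2=A+\sqrt h\,B(A)+\int_0^\cdot Z_1^2\dx\ell .
\]
Set $\epsilon=h^{1/3}$, and consider the event on which $B(h)\leq-2\sqrt h$ and $\sqrt h\sup_{t\leq3\epsilon}|W_1(t)|\leq\epsilon$. By Doob's inequality its probability is at least $\Psi(-2)-3h^{2/3}$. On this event $Z_1\geq\epsilon$ on $[2\epsilon,3\epsilon]$, so $A(t_0)=\epsilon^3=h$ for some $t_0\leq3\epsilon$. Moreover, $Z_1\leq4\epsilon+\ell(t_0)$ on $[0,t_0]$. Hence
\[
0\leq Z_2(t_0)\leq-\epsilon^3+\big(4\epsilon+\ell(t_0)\big)^2\ell(t_0),
\]
which forces $\ell(1)\geq\ell(t_0)\geq\epsilon/25$.
\end{proof}
The first network satisfies the hypothesis of Theorem~\ref{thm:cla}, so Theorem~\ref{thm:weak} has no analogue for \eqref{cla}. In the second, $F_2$ vanishes at the origin. There \eqref{cla} has, in any coupling, a larger mean error in $S_1$ than the rate equation, whose error is of order $N^{-1/2}$. Corollary~\ref{cor:ma} applies to both networks.

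\subsection{Limitations}
\emph{Low copy numbers.} Our estimates are absolute. An error of $O(\log N)$ molecules does not resolve a species with only a few copies, and we make no claim about extinction probabilities or hitting times.

\smallskip
\noindent\emph{Time horizon and discretization.} Except in Theorem~\ref{thm:uniform}, the constants may grow exponentially in $T$. We analyze the continuous-time equations only and report no simulations. A time discretization of \eqref{mle} needs its own argument for non-negativity.

\section{Conclusions}
The breakdown of the chemical Langevin equation can be removed, for arbitrary networks, without loss in the order of accuracy. Following the boundary-layer construction of \cite{HM}, we built non-negativity into the coefficients, and we showed that the pathwise order $\log N/N$ and the weak order $N^{-2}$ are preserved. The proof rests on one estimate for the activity of the reactions near the boundary.

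That estimate also gives the error bound for the constrained Langevin approximation in all dimensions, although the Lipschitz Skorokhod map sought for this purpose does not exist. It remains to find time discretizations with the same properties, and estimates for spatial models that are uniform in the number of compartments.

\appendix
\section{Proofs deferred from Subsection~\ref{subsec:weak}}
\label{app:proofs}

\subsection{Regularity on the lattice}
\label{app:regularity}
\begin{proof}[Proof of Proposition~\ref{prop:regularity}]
Extend $g$ by zero to $h\mathbb{Z}^d$ and set $g_k(x)=N(g(x+hv_k)-g(x))$, so that $\mathcal{G}g=\sum_k\rho_kg_k$. For $x\in E_N$ and $|\alpha|\leq3$, the discrete Leibniz rule gives
\[
\delta^\alpha(\rho_kg_k)(x)=\sum_{\beta\leq\alpha}\binom\alpha\beta\delta^\beta\rho_k(x)\,N\big(\delta^{\alpha-\beta}g(x+h\beta+hv_k)-\delta^{\alpha-\beta}g(x+h\beta)\big).
\]
If $\delta^\beta\rho_k(x)\neq0$, then $\rho_k(x+h\beta')\neq0$ for some $\beta'\leq\beta$. By \eqref{eq:lattice}, $x+h\beta'+hv_k\in E_N$, and hence $x+h\beta+hv_k\in E_N$. The non-zero terms therefore involve only values of $g$ on $E_N$.

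Summed over $k$, the terms with $\beta=0$ give $\mathcal{G}\delta^\alpha g(x)$. For a non-zero term with $\beta\neq0$, join $x+h\beta$ to $x+h\beta+hv_k$ by a nearest-neighbor path in $E_N$ with at most $d\bar v$ steps. Since $|\alpha-\beta|+1\leq3$, and $|\delta^\beta\rho_k|\leq\Lambda$ by \eqref{R}, the term is bounded by $C\|g\|_*$. Thus
\[
\|\delta^\alpha\mathcal{G}g-\mathcal{G}\delta^\alpha g\|_\infty\leq C\|g\|_* .
\]
The operator $\mathcal{G}$ is bounded on $\ell^\infty(E_N)$ and generates a contraction semigroup. For $u(t)=e^{t\mathcal{G}}g$, Duhamel's formula for $\delta^\alpha u$ yields $\|u(t)\|_*\leq\|g\|_*+C\int_0^t\|u(s)\|_*\dx s$, and Gr\"onwall's inequality applies.
\end{proof}

\subsection{Extension to the orthant}
\label{app:extension}
\begin{proof}[Proof of Proposition~\ref{prop:extension}]
Choose $\omega\in\mathcal{C}_c^\infty(]-1,1[^d)$ with $\sum_{n\in\mathbb{Z}^d}\omega(\cdot-n)=1$. On $\Rp$, only $n\in\mathbb{N}_0^d$ contribute to this sum. Define
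\[
Q_xg(z)=\sum_{|\alpha|\leq2}\frac{\delta^\alpha g(x)}{\alpha!}\prod_{i=1}^d\prod_{j=0}^{\alpha_i-1}(z_i-x_i-jh),\qquad
\mathcal{I}g(z)=\sum_{x\in E_N}\omega\big(N(z-x)\big)Q_xg(z).
\]
The Newton polynomial $Q_xg$ is the unique polynomial of degree at most two whose differences of order at most two at $x$ equal those of $g$. Hence $\mathcal{I}g=g$ on $E_N$, and $\mathcal{I}$ reproduces polynomials of degree at most two. With the boxes $B_z(b)=\{z'\in\Rp:|z'-z|_\infty\leq bh\}$, the definition gives
\begin{equation}
\label{eq:local}
|\nabla^j\mathcal{I}g(z)|\leq Ch^{-j}\max_{E_N\cap B_z(3)}|g|,\qquad j=0,1,2.
\end{equation}
Applying this to the difference between $\varphi$ and its first-order Taylor polynomial at $z$, we obtain
\begin{equation}
\label{eq:second}
|\mathcal{I}\varphi(z)-\varphi(z)|\leq Ch^2\sup_{B_z(3)}|\nabla^2\varphi|,
\end{equation}
which proves the third estimate.

Now fix $z\in\Rp$ and $x\in E_N\cap B_z(1)$, and write $g=q+r$ with $q=Q_xg$. On $B_z(3)$, the polynomial $q$ and its derivatives are bounded by $C\|g\|_*$. The differences of $r$ of order at most two vanish at $x$, and those of order three equal those of $g$. Summing three times along lattice paths in the box gives $|r|\leq Ch^3\|g\|_*$ on $E_N\cap B_z(3+\bar v)$. By \eqref{eq:local},
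\[
|\nabla^j\mathcal{I}r(z)|\leq Ch^{3-j}\|g\|_*\quad(j\leq2)\qquad\text{and}\qquad|\mathcal{I}\mathcal{G}r(z)|\leq Ch^2\|g\|_* .
\]
As $\mathcal{I}g=q+\mathcal{I}r$, the first estimate follows. Since $q$ is quadratic and $p_k=\rho_k$ on $E_N$, we have $\mathcal{G}q=\mathcal{A}q$ on $E_N$. Therefore
\[
\mathcal{I}\mathcal{G}g-\mathcal{A}\mathcal{I}g=(\mathcal{I}\mathcal{A}q-\mathcal{A}q)+\mathcal{I}\mathcal{G}r-\mathcal{A}\mathcal{I}r .
\]
At $z$, the first term is bounded by $Ch^2\|g\|_*$ due to \eqref{eq:second} and \eqref{R}. The other two obey the same bound by the preceding estimates, because the second derivatives in $\mathcal{A}$ carry a factor $h$.
\end{proof}

\subsection{Uniformity in time}
\label{app:uniform}
\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $\|\varphi\|_{\mathcal{C}^4}=1$. All derivatives are taken within $z^*+V$, and constants do not depend on time. Let $\Phi_t$ be the flow of the rate equation on the basin of $z^*$, which is a relatively open, forward invariant subset of $z^*+V$. It contains the compact, convex and forward invariant set $\mathcal{S}$, so $\Phi_t\to z^*$ uniformly on $\mathcal{S}$. By the eigenvalue condition, the propagator of the variational equation from time $s$ to time $t\geq s$ is then bounded by $Ce^{-c(t-s)}$, uniformly on $\mathcal{S}$. Each higher derivative of $\Phi_t$ solves the same equation with zero initial value and a source consisting of products of at least two lower derivatives. By induction, $|\nabla^j\Phi_t|\leq Ce^{-ct}$ on $\mathcal{S}$ for $1\leq j\leq4$.

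On $\mathcal{S}$, both $p_k$ and $\lambda_k$ equal $\lambda_k^0+h\lambda_k^1+O(h^2)$, with a polynomial $\lambda_k^1$ independent of $N$. Set
\[
\mathcal{B}=\sum_k\Big(\lambda_k^1\partial_{v_k}+\frac12\lambda_k^0\partial_{v_k}^2\Big),\qquad
u_0(t)=\varphi\circ\Phi_t,\qquad u_1(t)=\int_0^t(\mathcal{B}u_0(s))\circ\Phi_{t-s}\dx s .
\]
After decreasing $c$, the spatial derivatives of $u_0$ of orders one to four and those of $u_1$ of orders one and two are bounded by $Ce^{-ct}$ on $\mathcal{S}$. The function $U=u_0+hu_1$ satisfies $U(0)=\varphi$ and $\partial_tU=F^0\cdot\nabla U+h\mathcal{B}u_0$. We expand $u_0$ to second and $u_1$ to first order along the possible jumps, which are segments in $\mathcal{S}$. This gives the first of the bounds
\[
|\mathcal{G}U-\partial_tU|\leq Ce^{-ct}h^2\ \text{ on }E_N\cap\mathcal{S},\qquad
|\bar{\mathcal{A}}U-\partial_tU|\leq Ce^{-ct}(h^2+h\Delta)\ \text{ on }\mathcal{S},
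\]
and the second follows directly from the definition of $\bar{\mathcal{A}}$.

Both processes stay in $\mathcal{S}$, so the rates may be truncated outside $\mathcal{S}$. By the Markov property and \eqref{eq:small} with $T=1$, we have $\E\int_n^{n+1}\Delta(\bar Z)\dx s\leq Ch$ for all $n\in\mathbb{N}_0$. Hence $\E\int_0^te^{-c(t-s)}\Delta(\bar Z(s))\dx s\leq Ch$. The formulas of Dynkin and It\^o, applied to $U(t-s,\cdot)$, now yield
\[
|\E_x\varphi(X(t))-U(t,x)|\leq Ch^2\qquad\text{and}\qquad|\E_z\varphi(\bar Z(t))-U(t,z)|\leq Ch^2
\]
for all $t\geq0$, $x\in E_N\cap\mathcal{S}$ and $z\in\mathcal{S}$. The choice $z=x$ proves the first claim. For the second, integrate these bounds against $\pi$ and $\bar\pi$, and use that the oscillation of $U(t)$ on $\mathcal{S}$ tends to zero as $t\to\infty$.
\end{proof}

\section{Auxiliary results from the literature}
\label{app:lit}
Apart from basic stochastic calculus and stability theory for ordinary differential equations, the proofs rely on the following known results.

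\begin{theorem}[{\cite{KMT}, see \cite[Chapter 7, Section 5]{EK}}]
\label{lit:kmt}
There are $c_1,c_2,c_3>0$ and a coupling of a unit-rate Poisson process $Y$ with a standard Brownian motion $B$ such that, for all $J\geq2$ and $y>0$,
\[
\PP\Big(\sup_{u\leq J}|Y(u)-u-B(u)|>c_1\log J+y\Big)\leq c_2e^{-c_3y}.
\]
\end{theorem}

\begin{theorem}[{\cite[Chapter 6, Theorem 4.1]{EK}}]
\label{lit:time}
Let $Y_1,\dots,Y_K$ be independent unit-rate Poisson processes, and let the $\rho_k$ be bounded and satisfy \eqref{eq:lattice}. Then $X(t)=x+h\sum_kv_kY_k(N\int_0^t\rho_k(X)\dx s)$ has a unique solution. It is a Markov chain with generator $\mathcal{G}$.
\end{theorem}

\begin{theorem}[{\cite[Chapter V, Section 1]{RY}, \cite[Chapter II, Section 7]{IW}}]
\label{lit:mart}
Let $M=(M_1,\dots,M_n)$ be a continuous local martingale with $M(0)=0$. The following hold on an extension of the probability space.
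\begin{enumerate}[label=\roman*)]
\item (Knight) If $\langle M_i,M_j\rangle=0$ for $i\neq j$, then $M_i=B_i(\langle M_i\rangle)$ with independent standard Brownian motions $B_1,\dots,B_n$.
\item If $\dx\langle M_i,M_j\rangle=(\sigma\sigma^\top)_{ij}\dx t$ for a progressively measurable $n\times K$ matrix $\sigma$, then $M=\int_0^\cdot\sigma\dx W$ with a $K$-dimensional Brownian motion $W$.
\end{enumerate}
\end{theorem}

\begin{thebibliography}{99}
\bibitem{AHLW} D.~F. Anderson, D.~J. Higham, S.~C. Leite and R.~J. Williams. On constrained Langevin equations and (bio)chemical reaction networks. \emph{Multiscale Model. Simul.}, 17:1--30, 2019.
\bibitem{BS} E.~Bibbona and R.~Sirovich. Strong approximation of density dependent Markov chains on bounded domains. arXiv:1704.07481, 2017.
\bibitem{Braverman} A.~Braverman. The prelimit generator comparison approach of Stein's method. \emph{Stoch. Syst.}, 12:181--204, 2022.
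\bibitem{CW} F.~A. Campos and R.~J. Williams. Error bounds for one-dimensional constrained Langevin approximations for nearly density-dependent Markov chains. \emph{Adv. Appl. Probab.}, published online July 2024.
\bibitem{DDP} A.~Damnjanovi\'c, A.~Djurdjevac and N.~Perkowski. On the role of positivity preservation for high order approximations of the Dean--Kawasaki equation. arXiv:2608.00838, 2026.
\bibitem{DR} S.~Dana and S.~Raha. Physically consistent simulation of mesoscale chemical kinetics: The non-negative FIS-$\alpha$ method. \emph{J. Comput. Phys.}, 230:8813--8834, 2011.
\bibitem{DKP} A.~Djurdjevac, H.~Kremp and N.~Perkowski. Weak error analysis for a nonlinear SPDE approximation of the Dean--Kawasaki equation. \emph{Stoch. Partial Differ. Equ. Anal. Comput.}, 12, 2024.
\bibitem{DEZ} A.~Duncan, R.~Erban and K.~Zygalakis. Hybrid framework for the simulation of stochastic chemical kinetics. \emph{J. Comput. Phys.}, 326:398--419, 2016.
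\bibitem{EK} S.~N. Ethier and T.~G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.
\bibitem{GBT} N.~Gast, L.~Bortolussi and M.~Tribastone. Size expansions of mean field approximation: Transient and steady-state analysis. \emph{Perform. Eval.}, 129:60--80, 2019.
\bibitem{Gillespie} D.~T. Gillespie. The chemical Langevin equation. \emph{J. Chem. Phys.}, 113:297--306, 2000.
\bibitem{GTS} R.~Grima, P.~Thomas and A.~V. Straube. How accurate are the nonlinear chemical Fokker--Planck and chemical Langevin equations? \emph{J. Chem. Phys.}, 135:084103, 2011.
\bibitem{HM} M.~Holler and E.~Morina. Physically consistent model learning for reaction-diffusion systems. arXiv:2512.14240, 2025.
\bibitem{IW} N.~Ikeda and S.~Watanabe. \emph{Stochastic Differential Equations and Diffusion Processes}. North-Holland, second edition, 1989.
\bibitem{KT} J.~Karlsson and R.~Tempone. Towards automatic global error control: Computable weak error expansion for the tau-leap method. arXiv:1004.2948, 2010.
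\bibitem{Kim} C.~Kim, A.~Nonaka, J.~B. Bell, A.~L. Garcia and A.~Donev. Stochastic simulation of reaction-diffusion systems: A fluctuating-hydrodynamics approach. \emph{J. Chem. Phys.}, 146:124110, 2017.
\bibitem{KMT} J.~Koml\'os, P.~Major and G.~Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF. I, II. \emph{Z. Wahrsch. Verw. Gebiete}, 32:111--131, 1975, and 34:33--58, 1976.
\bibitem{Kurtz} T.~G. Kurtz. Strong approximation theorems for density dependent Markov chains. \emph{Stochastic Process. Appl.}, 6:223--240, 1978.
\bibitem{LW} S.~C. Leite and R.~J. Williams. A constrained Langevin approximation for chemical reaction networks. \emph{Ann. Appl. Probab.}, 29:1541--1608, 2019.
\bibitem{RY} D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.
\bibitem{Schnoerr} D.~Schnoerr, G.~Sanguinetti and R.~Grima. The complex chemical Langevin equation. \emph{J. Chem. Phys.}, 141:024103, 2014.
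\bibitem{WW} J.~Wilkie and Y.~M. Wong. Positivity preserving chemical Langevin equations. \emph{Chem. Phys.}, 353:132--138, 2008.
\end{thebibliography}

\end{document}
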